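# Checkpoint Reuse Beyond Two Thirds of the Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-mixture search trains many proxy models on overlapping mixtures, and shared checkpoints can remove much of the repeated work. Choosing these checkpoints optimally is the NP-hard arbitrary-order Mixture Training Reuse problem (MTR-a). The best guarantee known for it is that greedy agglomeration recovers $1/2$ of the optimal reuse gain, which is tight for that algorithm. We give a deterministic polynomial-time algorithm that recovers at least $0.67$ of the optimal gain, for any number of targets and domains. It rounds part of a fractional packing of small reuse trees and completes the plan by a non-oblivious local search. The proof uses only that overlap weights are nonnegative and cannot increase when targets are added. It therefore also raises the guarantee for prefix sharing in language-model serving from $1/2$ to $0.67$.

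## 1 Introduction

Regression-based mixture selection (Liu et al., 2025) requires one proxy run for each candidate mixture. When several candidates prescribe some of the same data, that data can be trained on once, and their runs can branch from the resulting checkpoint. Anonymous (2026) formalized the choice of branching structure as MTR-a, proved it NP-hard, and showed that repeatedly merging the two groups with the largest overlap achieves half of the optimal saving.

The factor $1/2$ is exact for greedy merging, since one attractive pair can destroy two pairs that are almost as good. Maximum-weight matching repairs that example, but it recovers only about half of the gain when a large group shares one checkpoint. An optimal plan may contain valuable pairs inside valuable triples inside much larger groups. This leads to the question we study: can one efficient planner recover substantially more than half of the gain at all of these scales together?

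We show that it can. Our planner returns a tree $T$ whose reuse gain satisfies
$$\Phi(T)\ \ge\ 0.67\,\Phi(T^\star),$$
where $T^\star$ is optimal. Its first phase extracts trees from a fractional solution, which works well for large groups. It stops while many small groups are still intact. Its second phase is a local search on the remaining targets, which recovers essentially the full value of pairs and a constant share of every larger group. An outer loop adjusts the fractional solution until the two guarantees can be added.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 reduces the problem to trees of bounded size. Section 5 presents the planner and its guarantee, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

The closest results are the tight $1/2$ guarantees for greedy agglomeration of Anonymous (2026, Theorems 3 and 4) and He (2026, Theorem 6). The latter concerns the same objective in prefix caching. We know of no better previous ratio for either problem. Both proofs decompose the gain by thresholds, as we do. If all weights are $0$ or $1$, the objective becomes complementary set cover, where better ratios are known (Duh & Fürer, 1997). Those results do not cover weighted, nested groups.

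Our techniques have several precedents. Handling large sets first and small sets by a stronger method is classical in set cover (Goldschmidt et al., 1993; Duh & Fürer, 1997). Partial rounding followed by a different algorithm is the Round-and-Approx scheme of Bansal et al. (2009). Our local search is non-oblivious, meaning that it optimizes a modified objective (Khanna et al., 1998). Its moves and size-dependent potential are modeled on Gupta et al. (2023), and its tree-shaped exchanges follow the tradition of Arkin & Hassin (1998). Our relaxation uses clique inequalities, which Chan & Lau (2012) studied for hypergraph matching. The outer loop is a form of round-or-cut (Carr et al., 2000), implemented by follow-the-regularized-leader (see Shalev-Shwartz, 2012). What we add is a potential and a rounding invariant that work at every level of a weighted hierarchy simultaneously.

## 3 Problem formulation

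The input consists of $m\ge2$ rational target mixtures $p^{(1)},\dots,p^{(m)}\in\Delta^{d-1}$. A *plan* is a rooted tree of checkpoint vectors with root $0$, the targets as leaves, and coordinatewise nondecreasing edges. Its cost is the total $\ell_1$ length of its edges. Its *reuse gain* is $\Phi(T)=m-\mathrm{cost}(T)$. We write $\mathrm{OPT}=\Phi(T^\star)$ for the largest gain.

For nonempty $S\subseteq[m]$, let $q(S)$ be the coordinatewise minimum of the targets in $S$, and let $w(S)=\|q(S)\|_1$. Then
$$w(S)\ge w(S')\ge0\qquad\text{whenever }\varnothing\ne S\subseteq S'. \tag{1}$$

**Forests.** A *forest* is a family of rooted binary trees with disjoint leaf sets in $[m]$, in which every internal node has two children. Write $S(u)$ for the leaves below a node $u$, and $S(B)$ for the leaves of a tree $B$. Define
$$\Phi(F)=\sum_{u\text{ internal in }F}w(S(u)).$$
Label each node $u$ by $q(S(u))$, and attach all roots and all unused targets to the zero checkpoint. This turns $F$ into a plan with gain $\Phi(F)$. Conversely, some optimal plan has these labels and is binary below its root (Anonymous, 2026, Lemmas 1 and 6). Hence $\mathrm{OPT}=\max_F\Phi(F)$.

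The *restriction* $F|U$ is obtained by deleting all nodes with no leaf in $U$ and suppressing nodes with one child. A forest is *$K$-bounded* if each of its trees has at most $K$ leaves.

Let $W=\max_{i\ne j}w(\{i,j\})$. Then $W\le\mathrm{OPT}\le mW$, so we may assume $W>0$.

## 4 MTR-a reduces to packing small trees

We first express the gain through the sizes of the groups that share each level of overlap. We then show that trees of constant size capture almost all of it, which yields a relaxation of polynomial size.

### 4.1 Threshold profiles

For $\tau\ge0$, let $\mathcal C_\tau(F)$ consist of the inclusion-maximal sets $S(u)$ with $u$ internal and $w(S(u))>\tau$. We call these disjoint sets the *clusters* at level $\tau$. A *profile* is a function $g$ on the nonnegative integers with $g(0)=g(1)=0$. For $U\subseteq[m]$, put
$$g[F;U]=\int_0^\infty\sum_{C\in\mathcal C_\tau(F)}g(|C\cap U|)\,d\tau,\qquad g[F]=g[F;[m]].$$
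Thus $g(n)$ is the credit given to a cluster with $n$ members still available. The true gain corresponds to the profile $\iota(n)=\max(n-1,0)$.

**Lemma 1** (Threshold decomposition)**.** *For every forest $F$ and every $U\subseteq[m]$, we have $\iota[F]=\Phi(F)$ and $\iota[F;U]\le\Phi(F|U)$.*

### 4.2 A relaxation with majority constraints

**Lemma 2** (Small trees suffice)**.** *For every $K\ge2$, some $K$-bounded forest $O$ satisfies $\Phi(O)\ge(1-1/K)\,\mathrm{OPT}$.*

Fix $K\ge3$. Let $\mathcal B$ be the set of all binary trees with between $2$ and $K$ leaves from $[m]$. Let $Q$ be the polytope of vectors $x\in\mathbb R_{\ge0}^{\mathcal B}$ satisfying
$$\sum_{B:\ |S(B)\cap Z|>|Z|/2}x_B\le1\qquad\text{for all }Z\subseteq[m]\text{ with }1\le|Z|\le K. \tag{2}$$
Two disjoint trees cannot both contain a strict majority of $Z$. So the incidence vector of the nontrivial trees of any $K$-bounded forest lies in $Q$. For $|Z|=1$, constraint (2) says that each target is used at most once. For fixed $K$, the description of $Q$ has polynomial size.

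## 5 Partial rounding and local search for MTR-a

### 5.1 A 0.67-approximation of the reuse gain

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, on every MTR-a instance, returns a plan $T$ with $\Phi(T)\ge0.67\,\Phi(T^\star)$. Equivalently,*
$$\mathrm{cost}(T)\le0.33\,m+0.67\,\mathrm{cost}(T^\star).$$
*More generally, the algorithm finds a forest of gain at least $0.67\max_F\Phi(F)$ for any rational set function $w$ that satisfies (1) and can be evaluated in polynomial time.*

The two phases are linked by the profile
$$\beta(2)=1,\qquad\beta(n)=\tfrac7{16}\,n\quad(n\ge3).$$
The second phase earns the credit $\beta$ on whichever targets remain. The first phase is chosen so that its own gain, together with this credit, exceeds $0.67$ times the value of the fractional solution. We describe the second phase first.

### 5.2 Completing a plan by local search

A *chain* is a sequence $(j_1,\dots,j_n)$ of distinct targets. It represents the tree that merges $j_1$ with $j_2$ and then adds $j_3,\dots,j_n$ one at a time. A *chain partition* of $U$ is a forest of chains of length at most $K$ whose leaf sets partition $U$. Chains of length one are allowed.

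The search maximizes the potential $\Psi(A)=\varphi[A]$, where
$$\varphi(2)=1,\qquad\varphi(n)=\tfrac53+\tfrac78(n-3)\quad(n\ge3).$$
In other words, $\Psi$ counts the first merge of a chain in full, the second with factor $2/3$, and each later merge with factor $7/8$.

Given $\varepsilon\in(0,1)$, set
$$D=\lceil12/\varepsilon\rceil,\qquad r=DK^{D+1},\qquad\theta=\varepsilon W/(16m).$$
Start with the partition $A$ of $U$ into singletons. A *move* chooses $X\subseteq U$ with $|X|\le r$, and replaces $A$ by $A|(U\setminus X)$ together with a chain partition of $X$. Perform moves as long as one increases $\Psi$ by more than $\theta$.

**Lemma 3** (Completion)**.** *For fixed $K$ and $\varepsilon$, the search runs in polynomial time. For every $K$-bounded forest $O$, its output satisfies*
$$\Phi(A)\ge\beta[O;U]-\varepsilon\,\mathrm{OPT}.$$

### 5.3 Rounding part of a fractional solution

**Lemma 4** (Partial rounding)**.** *Let $\alpha=0.670005$ and fix $K$. Given a rational $x\in Q$, one can find in deterministic polynomial time a set $U\subseteq[m]$ and a forest $F$ with leaves outside $U$ such that*
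$$\Phi(F)+\sum_{B\in\mathcal B}x_B\,\beta[B;U]\ \ge\ \alpha\sum_{B\in\mathcal B}x_B\,\Phi(B).$$

The underlying process lets each tree $B$ arrive at rate $x_B$ and claim those of its leaves that are still available. It stops at time $8/15$. The difficulty is that $\beta$ is not convex, so removing several members of a cluster together can cost more than the sum of their individual losses. The majority constraints limit the rate of the harmful arrivals.

### 5.4 Combining the two phases

Lemma 4 credits the remaining targets according to the fractional solution $x$. Lemma 3 earns that credit only against integral forests. Algorithm 1 reconciles the two by trying a sequence of fractional solutions, each chosen using the sets left over in earlier rounds.

**Algorithm 1:** Partial rounding with local-search completion.

1. Set $\varepsilon=10^{-6}$, $K=1/\varepsilon$, $\lambda=|\mathcal B|K^2W/\varepsilon$, and $R=m|\mathcal B|K^2/\varepsilon^2$.
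2. For $t=1,\dots,R$:
   - Let $x_t$ maximize $\sum_{s<t}\langle\ell_s,x\rangle-\lambda\|x\|_2^2$ over $Q$.
   - Apply Lemma 4 to $x_t$, obtaining $F_t$ and $U_t$.
   - Run the local search on $U_t$, obtaining $A_t$.
   - Define $\ell_t\in\mathbb R^{\mathcal B}$ by $\ell_t(B)=\alpha\Phi(B)-\beta[B;U_t]$.
3. Return the plan of the forest $F_t\cup A_t$ with the largest gain.

**Prefix sharing.** In the problem of He (2026), each request is a set of weighted chunks. The chunks of each request are ordered so as to minimize the weight of the resulting trie. Theorem 1 of that paper shows that the optimal saving over the total request weight is $\max_H\Phi(H)$ over binary hierarchies $H$, where $w(S)$ is the weight of the chunks common to the requests in $S$. Its proof converts any hierarchy into orders that save at least $\Phi(H)$. This $w$ satisfies (1), and joining the trees of a forest cannot lower its gain. Theorem 1 above thus gives a $0.67$-approximation of the optimal saving there too.

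### 5.5 Limits on the approximation factor

A ratio above $2/3$ cannot be certified against the plain packing relaxation, which keeps only the constraints with $|Z|=1$. Indeed, the targets $(\frac12,\frac12,0)$, $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$ have $\mathrm{OPT}=1/2$, while assigning $1/2$ to each pair has fractional value $3/4$.

We do not claim that $0.67$ is best possible. The best ratio is, however, bounded away from one. This is a routine consequence of the correspondence with vertex cover in He (2026, Proposition 2).

**Proposition 1.** *For some $\eta>0$, approximating the optimal reuse gain within a factor $1-\eta$ is NP-hard.*

## 6 Conclusion

Partial rounding and local search together recover more than two thirds of the optimal checkpoint-reuse gain. The result concerns worst-case approximability. The exponent of the running time is a very large constant, so greedy agglomeration remains the practical planner. Finding a fast algorithm with a comparable ratio, and determining the best ratio attainable in polynomial time, remain open.

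## A Proofs

### A.1 Thresholds and small trees

*Proof of Lemma 1.* Say that an internal node $u$ *survives* if both of its child subtrees contain a leaf in $U$. The surviving nodes are the internal nodes of $F|U$, where their leaf sets are $S(u)\cap U$.

By (1), the internal nodes of weight greater than $\tau$ are exactly those in the subtrees of the clusters at level $\tau$. The subtree of a cluster $C$ has $\iota(|C\cap U|)$ surviving nodes. Integrating over $\tau$ gives
$$\iota[F;U]=\sum_{u\text{ survives}}w(S(u))\le\sum_{u\text{ survives}}w(S(u)\cap U)=\Phi(F|U).$$
Equality holds for $U=[m]$. □

*Proof of Lemma 2.* List the leaves of an optimal forest $F$ from left to right, one tree after another. Each internal node is the lowest common ancestor of a pair of consecutive leaves.

Choose a uniformly random residue modulo $K$, and cut the list after each position with that residue. Let $O$ be the union of the restrictions of $F$ to the resulting intervals. This forest is $K$-bounded. The consecutive pair of a node $u$ stays together with probability $1-1/K$. In that case $u$ survives in the restriction to that interval, with weight at least $w(S(u))$. Hence $\mathbb E\,\Phi(O)\ge(1-1/K)\,\mathrm{OPT}$. □

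### A.2 The local search

We use three auxiliary lemmas. The first replaces an arbitrary forest by chains. The second bounds the potential from below by a supermodular function. The third turns local optimality into a global inequality.

Define a nondecreasing profile $b$ by $b(n)=(1+\varphi(n))/2$ for $n\ge2$. Then $b(2)=1$, and $b(n)=\frac7{16}n+\frac1{48}$ for $n\ge3$. In particular, $b(n)\ge\frac7{16}n$ for all $n\ge2$.

**Lemma 5** (From trees to chains)**.** *For every $K$-bounded forest $O$ and every $U\subseteq[m]$, there is a chain partition $O'$ of $U$ with $b[O']\ge\beta[O;U]$.*

*Proof.* Process the internal nodes of $O|U$ from the bottom up.

- If both children are leaves, start a new chain with these two leaves.
- If exactly one child is a leaf, append it to any chain in the other child's subtree.
- If neither child is a leaf, do nothing.

All other elements of $U$ become chains of length one. Every chain has length at most $K$. By induction, the leaf set of each internal node of $O|U$ is a disjoint union of prefixes of the final chains, each of length at least two.

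Fix $\tau$ and a cluster $C\in\mathcal C_\tau(O)$ with $n=|C\cap U|\ge2$. The set $C\cap U$ is the leaf set of a node of $O|U$, so it splits into prefixes of lengths $l_1,\dots,l_k\ge2$. We have $\sum_i b(l_i)\ge\beta(n)$. For $n=2$ both sides equal $1$, and for $n\ge3$ this follows from $b(l_i)\ge\frac7{16}l_i$.

Each of these prefixes has weight at least $w(C)>\tau$, so it lies in a cluster of $O'$ at level $\tau$. Disjoint prefixes belong to different chains. Hence these clusters of $O'$ are all distinct, also across different choices of $C$. Since $b$ is nondecreasing and nonnegative,
$$\sum_{C'\in\mathcal C_\tau(O')}b(|C'|)\ge\sum_{C\in\mathcal C_\tau(O)}\beta(|C\cap U|).$$
Integrating over $\tau$ completes the proof. □

**Pieces.** To each chain partition $A$ of $U$ we associate a multiset $\mathcal P(A)$ of *pieces*. A piece is a set that may have one distinguished element, its *head*. A chain $(j_1,\dots,j_n)$ with $n\ge2$ contributes:

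- the whole set $\{j_1,\dots,j_n\}$, with head $j_1$;
- the pair $\{j_1,j_2\}$, with head $j_2$;
- for each $i\ge3$, the singleton $\{j_i\}$, with head $j_i$.

A chain $(j)$ contributes two copies of $\{j\}$, one with head $j$ and one without a head. Every element of $U$ therefore lies in exactly two pieces and is the head of exactly one. Also $|\mathcal P(A)|\le2m$.

**Lemma 6** (A supermodular lower bound)**.** *Let $A$ be a chain partition of $U$. There is a nondecreasing supermodular function $G_A$ on the subsets of $U$ such that*
$$G_A(\varnothing)=0,\qquad G_A(U)=\Psi(A),\qquad G_A(X)\le\Psi(A|X)\ \text{ for all }X\subseteq U.$$
*Moreover, with $L_A(X)=G_A(U)-G_A(U\setminus X)$,*
$$\sum_{X\in\mathcal P(A)}G_A(X)=2\,b[A],\qquad\sum_{Y\in\mathcal P(A)}L_A(Y)\le2\Phi(A),\qquad\sum_{j\in U}L_A(\{j\})\le3\Phi(A). \tag{3}$$

*Proof.* For a chain $(j_1,\dots,j_n)$ and $2\le l\le n$, write $C_l=\{j_1,\dots,j_l\}$. Put $\delta(C_l)=w(C_l)-w(C_{l+1})\ge0$, where $w(C_{n+1})$ is read as $0$. Below, sums over $C$ range over these prefixes in all chains of $A$. The prefix $C$ is a cluster for an interval of levels of length $\delta(C)$. So for every profile $g$,
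$$g[A;X]=\sum_C\delta(C)\,g(|C\cap X|). \tag{4}$$

Let $\Delta_i=\varphi(i)-\varphi(i-1)$, so that $\Delta_2=1$, $\Delta_3=\frac23$, and $\Delta_i=\frac78$ for $i\ge4$. By (4), a chain contributes $\sum_{i\ge2}\Delta_i\,w(C_i)$ to $\Psi$. For $i\ge2$, the $i$-th prefix of its restriction to $X$ is contained in the first $C_l$ with $|C_l\cap X|\ge i$. By (1), that prefix has weight at least $\sum_{l:\,|C_l\cap X|\ge i}\delta(C_l)$. Multiplying by $\Delta_i$ and summing gives
$$\Psi(A|X)\ge\varphi[A;X]. \tag{5}$$

*Construction.* Let $\gamma$ agree with $\varphi$ except that $\gamma(2)=\frac56$. For a prefix $C=\{j_1,\dots,j_l\}$, write $i=|X\cap\{j_3,\dots,j_l\}|$ and define
$$f_C(X)=\begin{cases}\varphi(i+2)&\text{if }j_1,j_2\in X,\\ \gamma(i)&\text{otherwise,}\end{cases}\qquad G_A=\sum_C\delta(C)f_C.$$
We have $f_C(\varnothing)=0$, $f_C(U)=\varphi(l)$, and $f_C(X)\le\varphi(|C\cap X|)$. Together with (4) and (5), this gives the first three claims.

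*Supermodularity.* We check that all marginal values of $f_C$ are nonnegative and nondecreasing in $X$. Adding one of $j_3,\dots,j_l$ to $X$ increases $f_C$ by the following amounts.

| | $i=0$ | $i=1$ | $i=2$ | $i\ge3$ |
|---|---|---|---|---|
| $j_1,j_2\in X$ | $2/3$ | $7/8$ | $7/8$ | $7/8$ |
| otherwise | $0$ | $5/6$ | $5/6$ | $7/8$ |

Both rows are nondecreasing, and the first dominates the second.

Adding $j_1$ increases $f_C$ by $0$ if $j_2\notin X$, and by $\varphi(i+2)-\gamma(i)$ if $j_2\in X$. The latter quantity equals $1$ at $i=0$. It is nondecreasing in $i$ because the first row dominates the second. The case of $j_2$ is symmetric, and elements outside $C$ have no effect. Thus every $f_C$, and hence $G_A$, is nondecreasing and supermodular.

*The sums in (3).* Fix a prefix $C$ of length $l$. The pieces that meet $C$ are its whole chain, the pair $\{j_1,j_2\}$, and $l-2$ singletons. On these, $f_C$ takes the values $\varphi(l)$, $1$ and $0$, respectively. The total is $2b(l)$, so (4) gives the first identity.

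Deleting these pieces from $U$, one at a time, decreases $f_C$ by $\varphi(l)$, by $\varphi(l)-\gamma(l-2)$, and by $\Delta_l$, respectively. The total is
$$2\varphi(l)-\gamma(l-2)+(l-2)\Delta_l=\begin{cases}2&l=2,\\ \frac{10}3+\frac23=4&l=3,\\ \frac{61}{12}-\frac56+\frac74=6&l=4,\\ \frac74l-\frac{23}{24}&l\ge5.\end{cases}$$
In every case this is at most $2(l-1)$. By Lemma 1 and (4), $\Phi(A)=\sum_C\delta(C)(|C|-1)$, and the second bound follows.

Finally, the decreases caused by deleting single elements sum to $2(\varphi(l)-\gamma(l-2))+(l-2)\Delta_l$. This is at most $3(l-1)$, because $\varphi(l)\le l-1$ and $\Delta_l\le1$. □

**Lemma 7** (Exchange inequality)**.** *Let $O'$ and $A$ be chain partitions of $U$. Let $G$ be supermodular and $L$ submodular on the subsets of $U$, both nonnegative and zero on $\varnothing$. Suppose that $G(X)\le L(X)+\theta$ whenever $|X|\le DK^{D+1}$. Then*
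$$\sum_{X\in\mathcal P(O')}G(X)\le\sum_{Y\in\mathcal P(A)}L(Y)+\frac4D\sum_{j\in U}L(\{j\})+16m\theta.$$

*Proof.* Form a bipartite digraph with sides $\mathcal P(O')$ and $\mathcal P(A)$. For each $j\in U$ and each side, draw an arc labeled $j$. It leaves the piece on that side headed by $j$, and enters the piece on the other side that contains $j$ as a non-head. Each $j$ labels two arcs, and each piece is incident with exactly one arc for each of its elements. Out-degrees are at most $1$, and in-degrees are at most $K$.

*Cutting into small components.* Every weak component is either a tree directed toward a sink, or one directed cycle with trees directed toward it. From each cycle longer than $D$, delete a uniformly random arc. Each component now has a *core*, which is a sink or a cycle of length at most $D$. The *depth* of a vertex is its distance to the core.

Choose $\rho$ uniformly from $\{1,\dots,D\}$. Delete the outgoing arc of every vertex whose depth is positive and congruent to $\rho$ modulo $D$. Over both steps, each arc is deleted with probability at most $2/D$.

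Each remaining component spans at most $D$ depths and has at most $D$ vertices at its smallest depth. It therefore has at most $DK^D$ pieces, which together contain at most $DK^{D+1}$ elements.

*One component.* Let $\mathcal X$ and $\mathcal Y$ be the lists of the component's pieces from $O'$ and from $A$. For each end of a deleted arc that lies in the component, add the singleton of that arc's label to the list of the opposite side.

Each surviving arc now accounts for one occurrence of its label in each list. So does each end of a deleted arc. Thus every element $j$ occurs the same number $\mu_j\le4$ of times in $\mathcal X$ and in $\mathcal Y$. For $k=1,\dots,4$, let $Z_k=\{j:\mu_j\ge k\}$. Then $|Z_k|\le DK^{D+1}$.

We now use standard uncrossing. In either list, repeatedly replace two incomparable sets by their union and intersection. This preserves the multiplicities. It terminates, because the sum of the squared set sizes increases at each step. The final list is nested, so its nonempty members are the nonempty sets among $Z_1,\dots,Z_4$. A replacement cannot decrease the sum of $G$ and cannot increase the sum of $L$. Hence
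$$\sum_{X\in\mathcal X}G(X)\le\sum_{k=1}^4G(Z_k)\le\sum_{k=1}^4L(Z_k)+4\theta\le\sum_{Y\in\mathcal Y}L(Y)+4\theta.$$

*Summing.* Add this inequality over the at most $4m$ components. On the left, discard the added singletons, which is allowed since $G\ge0$. On the right, each deleted arc labeled $j$ contributes one extra term $L(\{j\})$. The expected total of these terms is at most $\frac4D\sum_jL(\{j\})$, so taking expectations proves the lemma. □

*Proof of Lemma 3.* We have $0\le\Psi\le\Phi\le mW$, so at most $mW/\theta=16m^2/\varepsilon$ moves are made. Since $r$ is constant, all possible moves can be examined in polynomial time.

Let $A$ be the output, and let $O'$ be given by Lemma 5. For any $X\subseteq U$ with $|X|\le r$, the move that inserts $O'|X$ increases $\Psi$ by at most $\theta$. By Lemma 6,
$$G_{O'}(X)+G_A(U\setminus X)\le\Psi(O'|X)+\Psi(A|(U\setminus X))\le\Psi(A)+\theta=G_A(U)+\theta.$$
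That is, $G_{O'}(X)\le L_A(X)+\theta$. The function $L_A$ is nonnegative and submodular, because $G_A$ is nondecreasing and supermodular. Lemma 7 and (3) therefore give
$$2\,b[O']\le2\Phi(A)+\frac{12}D\Phi(A)+16m\theta\le2\Phi(A)+2\varepsilon\,\mathrm{OPT}.$$
Since $b[O']\ge\beta[O;U]$, the lemma follows. □

### A.3 The rounding

*Proof of Lemma 4.* The algorithm takes $N$ steps of length $h=8/(15N)$. Here $N=\max(m,N_0)$, for an absolute constant $N_0$ chosen below. In particular, $h<1/2$ and $hm\le1$.

*A sequence of profiles.* Start from $v_0=1$, $a_0=\frac7{16}$, $c_0=\frac{13}{32}$, and set
$$v_{i+1}=v_i+h(1-2v_i),\qquad a_{i+1}=a_i+h(1-a_i),\qquad c_{i+1}=c_i-h(a_i+c_i).$$
Define profiles $g_i$ by
$$g_i(2)=v_i,\qquad g_i(n)=a_i(n-1)+c_i\quad(n\ge3).$$
The profile $g_i$ is the credit for a cluster when $i$ steps remain. Note that $g_0\le\beta$. The recurrences have the solutions
$$v_i=\tfrac12+\tfrac12(1-2h)^i,\qquad a_i=1-\tfrac9{16}(1-h)^i,\qquad c_i=\tfrac{45}{32}(1-h)^i+\tfrac9{16}\,ih(1-h)^{i-1}-1.$$
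In particular, $v_i>0$ and $a_i>0$.

Put $\sigma_i=v_i-a_i-c_i$ and $z=e^{-8/15}$, so that $0.5866<z<0.58665$. As $N\to\infty$,
$$\begin{aligned}a_N&\to1-\tfrac9{16}z>0.670009,\\ c_N&\to\tfrac{273}{160}z-1>0.0008,\\ \sigma_N&\to\tfrac12(1+z^2)-\tfrac{183}{160}z>0.672-0.671>0.\end{aligned}$$
Choose $N_0$ so that $a_N\ge\alpha$, $c_N\ge0$ and $\sigma_N\ge0$ whenever $N\ge N_0$. The recurrences give
$$c_i=\frac{c_{i+1}+ha_i}{1-h},\qquad\sigma_i=\frac{\sigma_{i+1}+hc_i}{1-2h}.$$
By backward induction, $c_i\ge0$ and $\sigma_i\ge0$ for all $0\le i\le N$. Consequently,
$$g_i(n)\ge a_i(n-1)+c_i\quad\text{for all }n\ge2,\qquad\text{and}\qquad g_N\ge\alpha\,\iota. \tag{6}$$

*The effect of one step on one cluster.* Let $\hat B$ equal $B\in\mathcal B$ with probability $hx_B$, and let it be the empty tree otherwise. This is a probability distribution, since (2) gives $\sum_Bx_B\le m$. We claim that for $0\le i<N$ and every $Z\subseteq[m]$ of size $n\le K$,
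$$h\,\iota(n)+\mathbb E\,g_i\big(|Z\setminus S(\hat B)|\big)\ge g_{i+1}(n). \tag{7}$$

For $n\le1$, both sides are zero. For $n=2$, the tree $\hat B$ meets $Z$ with probability at most $2h$. So the left side is at least $h+(1-2h)v_i=v_{i+1}$.

For $n\ge3$, put $k=|Z\cap S(\hat B)|$ and consider the loss $g_i(n)-g_i(n-k)$.

- If $k\le n-2$, the loss is at most $a_ik$, by (6).
- If $k\ge n-1$, the loss is $a_i(n-1)+c_i\le a_ik+c_i$.

The constraints (2) for singletons give $\mathbb E\,k\le hn$. Since $n-1>n/2$, the constraint (2) for $Z$ gives $\Pr[k\ge n-1]\le h$. As $a_i,c_i\ge0$, the expected loss is at most $h(a_in+c_i)$. The left side of (7) is therefore at least
$$h(n-1)+a_i(n-1)+c_i-h(a_in+c_i)=a_{i+1}(n-1)+c_{i+1}.$$
This proves (7).

*The algorithm.* Define $\Gamma_i(U)=\sum_Bx_B\,g_i[B;U]$. Apply (7) with $Z=C\cap U$ to every cluster $C$ of every $B\in\mathcal B$. Integrate over the levels and sum with weights $x_B$. This gives
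$$h\sum_Bx_B\,\iota[B;U]+\mathbb E\,\Gamma_i\big(U\setminus S(\hat B)\big)\ge\Gamma_{i+1}(U).$$
By Lemma 1, the first term is at most $\mathbb E\,\Phi(\hat B|U)$. Hence some $B$, possibly the empty tree, satisfies
$$\Phi(B|U)+\Gamma_i\big(U\setminus S(B)\big)\ge\Gamma_{i+1}(U). \tag{8}$$

Start with $U=[m]$ and $F$ empty. For $i=N-1,\dots,0$, find a tree $B$ satisfying (8) by enumeration, add $B|U$ to $F$, and replace $U$ by $U\setminus S(B)$. The added trees are disjoint from each other and from the final $U$. Summing (8) over the steps, and using $g_0\le\beta$, (6) and Lemma 1, we obtain
$$\Phi(F)+\sum_Bx_B\,\beta[B;U]\ \ge\ \Phi(F)+\Gamma_0(U)\ \ge\ \Gamma_N([m])\ \ge\ \alpha\sum_Bx_B\,\Phi(B).$$
Each integral $g_i[B;U]$ is a sum over fewer than $K$ intervals, and all numbers involved are rationals of polynomial length. The running time is therefore polynomial. □

### A.4 The main theorem

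*Proof of Theorem 1.* The number of rounds $R$ is polynomial. Each $\ell_t$ depends only on the input and on the set $U_t$, so its encoding length is polynomial, uniformly in $t$. A convex quadratic program with rational data can be solved exactly in polynomial time (Kozlov et al., 1980), so each $x_t$ can be computed. With Lemmas 3 and 4, Algorithm 1 runs in deterministic polynomial time.

Let $O$ be the forest of Lemma 2, and let $x^\star\in Q$ be the incidence vector of its nontrivial trees. Then $\|x^\star\|_2^2\le m$, and
$$\langle\ell_t,x^\star\rangle=\alpha\Phi(O)-\beta[O;U_t].$$
Lemma 4 gives $\Phi(F_t)\ge\langle\ell_t,x_t\rangle$. Lemma 3 gives $\Phi(A_t)\ge\beta[O;U_t]-\varepsilon\,\mathrm{OPT}$. The forests $F_t$ and $A_t$ have disjoint leaves, so
$$\Phi(F_t\cup A_t)\ge\alpha\Phi(O)-\varepsilon\,\mathrm{OPT}-\langle\ell_t,x^\star-x_t\rangle. \tag{9}$$

We bound the average of the last term by the standard regret argument. Let
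$$H_t(x)=\sum_{s\le t}\langle\ell_s,x\rangle-\lambda\|x\|_2^2,\qquad M_t=\max_{x\in Q}H_t(x).$$
Since $0\in Q$, we have $M_0=0$. Since $x_t$ maximizes $H_{t-1}$ over the convex set $Q$, every $x\in Q$ satisfies $H_{t-1}(x)\le M_{t-1}-\lambda\|x-x_t\|_2^2$. Adding $\langle\ell_t,x\rangle$ and maximizing over $x$ yields
$$M_t\le M_{t-1}+\langle\ell_t,x_t\rangle+\frac{\|\ell_t\|_2^2}{4\lambda}.$$
Because $0\le\beta\le\iota$, we have $|\ell_t(B)|\le\Phi(B)\le KW$, and so $\|\ell_t\|_2^2\le|\mathcal B|K^2W^2$. Summing over $t$ and using $M_R\ge H_R(x^\star)$ gives
$$\frac1R\sum_{t=1}^R\langle\ell_t,x^\star-x_t\rangle\le\frac{\lambda m}R+\frac{|\mathcal B|K^2W^2}{4\lambda}=\varepsilon W+\frac{\varepsilon W}4\le2\varepsilon\,\mathrm{OPT}.$$
By (9), some round $t$ therefore satisfies
$$\Phi(F_t\cup A_t)\ge\big(\alpha(1-\varepsilon)-3\varepsilon\big)\mathrm{OPT}\ge(\alpha-4\varepsilon)\,\mathrm{OPT}\ge0.67\,\mathrm{OPT}.$$

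The cost bound follows from $\mathrm{cost}(T)=m-\Phi(T)$. Every argument about forests used only (1) and the ability to evaluate $w$, which proves the general statement. □

### A.5 Hardness

*Proof of Proposition 1.* Take a simple cubic graph with $m$ edges and minimum vertex cover size $\nu$, so that $m\le3\nu$. Create one domain for each vertex. Create one target for each edge, with weight $1/2$ on each endpoint. A set of at least two edges has overlap weight $1/2$ if its edges share a vertex, and $0$ otherwise.

For any forest $F$, the clusters at level $0$ and the remaining single edges partition the edges into stars. If there are $k$ stars, then $\Phi(F)=(m-k)/2$, and their centers form a vertex cover of size at most $k$. Conversely, a minimum vertex cover partitions the edges into at most $\nu$ stars. Thus $\mathrm{OPT}=(m-\nu)/2$.

Any plan can be converted to a forest of at least the same gain, by relabeling its nodes with coordinatewise minima and making it binary. So a plan of gain at least $(1-\eta)\mathrm{OPT}$ yields a vertex cover of size at most
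$$\nu+\eta(m-\nu)\le(1+2\eta)\nu.$$
For some $\eta>0$, finding such a cover in cubic graphs is NP-hard (Alimonti & Kann, 2000). □
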